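\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sph}{\mathbb{S}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Hess}{Hess}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\title{Losses without Spurious Minima\\ for Manifold-valued Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Regression with a response on a closed manifold often minimizes a weighted loss over the manifold, and extrinsic methods are advocated because this minimization can get stuck. We ask which losses, on which manifolds, are \emph{benign}: for all data and all nonnegative weights, every local minimizer is global. Our main result concerns real-analytic losses with a unique, nondegenerate minimum at the observation. If a closed $m$-manifold carries such a loss that is benign, then its fundamental group has at most $m$ generators and a centre of finite index, and all torsion in its first homology group has order two. Exactly three surfaces and seven $3$-manifolds carry one. Two further results do not need analyticity. Under a weak second-order condition, a loss that stays benign for the signed weights of local linear regression must be extrinsic: the estimator depends only on a weighted mean in a finite-dimensional embedding. Finally, no fixed continuous loss that is uniquely minimized at the observation is both benign and robust under high concentration. Convex estimation in an ambient space is not subject to this last restriction.
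\end{abstract}

\section{Introduction}\label{sec:intro}
Directions, axes, rotations, crystal orientations and planar shapes take values in closed manifolds, by which we mean compact connected manifolds without boundary. Regression methods for such responses fall into two groups. \emph{Intrinsic} methods, such as Fr\'echet regression (Petersen and M\"uller, 2019) and its single-index version (Bhattacharjee and M\"uller, 2023), minimize a weighted loss over the manifold. \emph{Extrinsic} methods embed the response in a Euclidean space, estimate there, and project back (Lin et al., 2017).

Hong et al.\ (2025) develop a robust extrinsic single-index model for the sphere, and ask for a theory on general manifolds. Their case for the extrinsic approach is computational: descent on an intrinsic criterion can stop at a local minimum that is not global. This raises the question of whether the fault lies with the geodesic distance or is unavoidable. The squared chordal distance on the sphere never produces such minima. Can a loss with this property be designed on every manifold? Must it be extrinsic? Can it be robust?

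The statistical literature gives uniqueness for data in a small ball (Afsari, 2011; Lee and Jung, 2025), and hardness for particular losses (Mixon et al., 2026). Topology is known to force discontinuities or ties in measures of location (Ellis, 2013; Huckemann and Lytchak, 2026), and Hundrieser et al.\ (2024) quantify the statistical cost of ties. A tie, however, need not create a spurious minimum, as the chordal loss shows. These results therefore leave the questions above open.

The closest earlier work is in submanifold geometry. Kuiper (1970) bounds the codimension of a smooth submanifold whose height functions have no spurious minima. Banchoff (1970) classifies the surfaces with the analogous property for spheres, the spherical two-piece property. Pinkall and Thorbergsson (1989) classify the $3$-manifolds that can be embedded \emph{tautly}, meaning that every Morse distance function has the fewest critical points of each index allowed by mod~$2$ homology. Thorbergsson (1988) obtains restrictions on torsion from tautness. Our hypothesis is different. It constrains only local minima, and only for a cone of functions that need not be distances.

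We obtain three results. The main one is a topological obstruction, in every dimension, to benign real-analytic losses with nondegenerate minima. It leads to a complete classification up to dimension three. To our knowledge, its restriction on the fundamental group is new even for analytic submanifolds with the spherical two-piece property. The second result shows that, under a weak second-order condition, only extrinsic losses remain benign for signed weights. The third shows that no fixed benign continuous loss is robust under high concentration.

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:top}, \ref{sec:ext} and~\ref{sec:rob} present the three results, and Section~\ref{sec:conc} discusses their limits. The Appendix lists the assumptions and the published facts that we use. All proofs are in the Supplementary Material that follows it.

\section{Model and Estimation Methods}\label{sec:model}
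\subsection{The model}
Let $M$ be a closed smooth manifold of dimension $m\ge1$, and let $\dist$ be any Riemannian distance on it. A \emph{loss} is a continuous function $\rho:M\times M\to\R$ with $\rho(a,a)<\rho(a,b)$ for $b\ne a$. Its first argument is the observation. For a finite signed measure $P$ and a continuous function $f$ on $M$, write
\[
R_P(a)=\int\rho(y,a)\,P(dy),\qquad A(f)=\argmin_{a\in M}f(a).
\]
In a single-index model, the law $P_u$ of $Y\in M$ given $X$ depends on $u=\beta^TX$, and the regression curve is $u\mapsto A(R_{P_u})$. For a given index, the curve is estimated by minimizing the \emph{criterion}
\begin{equation}\label{e:crit}
a\mapsto\sum_{i=1}^nw_i(u)\,\rho(Y_i,a),\qquad\sum_{i=1}^nw_i(u)=1.
\end{equation}
Local constant weights are nonnegative, while local linear weights can have either sign. The choice $\rho=\dist^2$ gives Fr\'echet regression. For an embedding $\cJ$, the choice $\rho(y,a)=\|\cJ(y)-\cJ(a)\|^2$ gives extrinsic least squares, since the minimizer is then the nearest-point projection of $\sum_iw_i\cJ(Y_i)$.

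\subsection{Spurious minima}
A local minimizer is \emph{spurious} if it is not global. We call $\rho$ \emph{benign} if no criterion \eqref{e:crit} with nonnegative weights has a spurious minimizer. We call it \emph{benign for signed weights} if this holds for all real weights with sum one.

We say that $f$ has a \emph{trap} if there is a nonempty open set $O\ne M$ with
\[
\min_Mf<\min_{\overline O}f<\min_{\partial O}f.
\]
A trap contains a spurious minimizer, and it survives uniformly small perturbations of $f$.

\begin{lemma}\label{l:equiv}
For a loss $\rho$, the following are equivalent: (a) $\rho$ is benign; (b) $R_P$ has no trap for any probability measure $P$; (c) $A(R_P)$ is connected for every probability measure $P$.
\end{lemma}

\begin{remark}
Failure to be benign is thus not confined to exceptional samples. By (b), some $P$ with a smooth positive density has a trap. By the uniform law of large numbers, the criterion of a sample from $P$ then has a trap with probability tending to one.
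\end{remark}

\section{Topological Results}\label{sec:top}
Assumption (A3) requires that $M$ and $\rho$ be real-analytic, and that $\rho(a,\cdot)$ have a positive definite Hessian at $a$. It covers the squared distance and the exponential squared loss $1-\exp\{-\|\cJ(y)-\cJ(a)\|^2/\lambda\}$ under any analytic embedding. No symmetry or invariance is assumed.

\begin{theorem}\label{t:main}
Suppose that $M$ carries a benign loss satisfying (A3). Then the following hold.
\begin{itemize}
\item[(i)] $\pi_1(M)$ is generated by elements $\gamma_1,\dots,\gamma_k$, with $k\le m$, such that the set $\{\gamma_1^{\pm1},\dots,\gamma_k^{\pm1}\}$ is invariant under conjugation. In particular, the centre of $\pi_1(M)$ has index at most $2^mm!$.
\item[(ii)] $H_1(M;\Z)\cong\Z^i\oplus\Z_2^j$ with $i+j\le m$.
\end{itemize}
\end{theorem}

The torus $\mathbb T^m$ attains the bounds on $k$ and $i+j$. In low dimensions the method gives a complete answer. Let $Q_8$ be the quaternion group, and let $\sph^1\tilde\times\sph^2$ be the nonorientable $2$-sphere bundle over the circle.

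\begin{theorem}\label{t:class}
Up to diffeomorphism, the closed manifolds of dimension at most three that carry a benign loss satisfying (A3) are exactly
\begin{align*}
m=1:&\quad\sph^1;\\
m=2:&\quad\sph^2,\ \RP^2,\ \mathbb T^2;\\
m=3:&\quad\sph^3,\ \RP^3,\ \sph^3/Q_8,\ \sph^1\times\sph^2,\ \sph^1\tilde\times\sph^2,\ \sph^1\times\RP^2,\ \mathbb T^3.
\end{align*}
On each of them, extrinsic least squares is benign for a suitable embedding.
\end{theorem}

\begin{corollary}\label{c:ex}
No loss satisfying (A3) is benign on either of the following:
\begin{itemize}
\item[(i)] the orientation space $SO(3)/K$ of an object with finite rotational symmetry group $K$, unless $K$ is trivial or is the four-group $D_2$;
\item[(ii)] a closed manifold with contractible universal cover that is not homotopy equivalent to a torus, such as the Klein bottle or a hyperbolic manifold.
\end{itemize}
\end{corollary}

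\begin{remark}
Part (i) concerns the ambiguous rotations of Arnold et al.\ (2018), including cubic and hexagonal crystal orientations. On these spaces even the extrinsic projection is affected. For every analytic embedding $\cJ$, there is $z\in\conv\cJ(M)$ such that $a\mapsto\|z-\cJ(a)\|$ has a trap.
\end{remark}

\begin{remark}
The lists in Theorem~\ref{t:class} coincide with those of Banchoff (1970) and Pinkall and Thorbergsson (1989) for taut embeddings. In the analytic setting, therefore, no new manifold of dimension at most three is gained by allowing general losses and dropping all conditions on saddle points and maxima.
\end{remark}

\begin{remark}
The proof of Theorem~\ref{t:main} has two parts. First, $\pi_1(M)$ is generated by circles of tied minimizers, and these circles are plane convex curves in a suitable embedding. Second, each such circle can be dragged along any analytic path in $M$, although it may cease to be minimizing. Its plane is determined by an eigenvalue of an $m\times m$ symmetric matrix, and such eigenvalues cannot leave the real line. At the end of the path only $m$ eigenvalues are available.
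\end{remark}

\section{Characterization of Extrinsic Losses}\label{sec:ext}
We now drop analyticity. Assumption (A2) asks only that $\rho(y,\cdot)$ have a second-order expansion almost everywhere, and that it grow at least quadratically near $y$. It covers geodesic and chordal means and medians, as well as the Huber and biweight losses.

\begin{theorem}\label{t:rank}
Suppose that the loss $\rho$ satisfies (A2) and is benign for signed weights. Then there are $D\le m(m+3)/2$, continuous injections $\cJ,\Phi:M\to\R^D$ and continuous functions $c,h$ such that
\[
\rho(y,a)=c(y)+h(a)-\ip{\cJ(y)}{\Phi(a)}.
\]
Hence the set of minimizers of \eqref{e:crit} is $\mathcal P(\sum_iw_i\cJ(Y_i))$, where $\mathcal P(z)=A(h-\ip z\Phi)$ satisfies $\mathcal P(\cJ(a))=\{a\}$.
\end{theorem}

\begin{remark}
Local linear regression does produce essentially all signed weights. Place two large groups of observations at index values $0$ and $1$, with empirical laws $P_0$ and $P_1$, and one observation at $u>1$, all inside the kernel window. As the groups are replicated, the weights at $u$ tend to $(1-u)P_0+uP_1$. Such measures approximate every finitely supported signed measure of mass one. The proof of Theorem~\ref{t:rank} is a direct adaptation of Kuiper's (1970) argument with second-order jets.
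\end{remark}

For rotation-invariant losses on the sphere, neither (A2) nor signed weights are needed. The next statement is an elementary relative of the results of Kelly (1972) on equivariant embeddings.

\begin{theorem}\label{t:sphere}
A loss $\rho(y,a)=\varphi(y^Ta)$ on $\sph^{d-1}$, $d\ge3$, is benign if and only if $\rho(y,a)=c_0+c_1\|y-a\|^2$ with $c_1>0$.
\end{theorem}

\section{Robustness under High Concentration}\label{sec:rob}
On a compact space every bias is bounded, so bias should be compared with the dispersion of the data (Ko and Guttorp, 1988). Hong et al.\ (2025) make this comparison for infinitesimal contamination. We make it for a fixed contamination proportion $\epsilon$, which requires no smoothness. As the clean law $P_\kappa$ concentrates at $a$, the set $A(R_{P_\kappa})$ tends to $\{a\}$. The standardized bias can therefore stay bounded only if the contaminated minimizer also tends to $a$.

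\begin{theorem}\label{t:rob}
Let $\rho$ be any benign loss on a closed manifold. There are uncountably many $a\in M$ with the following property. For every $\epsilon\in(0,1)$ there is $y\in M$ such that, whenever $P_\kappa\to\delta_a$ weakly,
\[
\liminf_{\kappa\to\infty}\ \dist\bigl(a,\,A(R_{(1-\epsilon)P_\kappa+\epsilon\delta_y})\bigr)>0.
\]
In particular, the loss of the Fr\'echet median is not benign for any metric that induces the topology of $M$.
\end{theorem}

\begin{remark}
Hong et al.\ (2025) minimize over the ambient space and only then project, so their robust estimators are not of the form \eqref{e:crit}. Theorem~\ref{t:rob} shows what this order of operations can gain. Consider the classical spatial median $z$ of $\cJ(Y)$ (Ducharme and Milasevic, 1987; Lee, 2021), whose criterion is convex. Suppose that mass $1-\epsilon>1/2$ lies within distance $t$ of $\cJ(a)$, and put $r=\|z-\cJ(a)\|$. Comparing the criterion at $z$ and at $\cJ(a)$ gives $(1-\epsilon)(r-2t)\le\epsilon r$, so that $r\le2(1-\epsilon)t/(1-2\epsilon)$. On the sphere, where projection is explicit, this estimator is robust and has no spurious minima. No fixed loss minimized over the sphere has both properties.
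\end{remark}

\section{Conclusion}\label{sec:conc}
Spurious minima are not a defect of the geodesic distance alone. Under (A2), avoiding them for all signed weights forces an estimator to be extrinsic. Avoiding them with a fixed loss on the manifold rules out robustness under high concentration. On the manifolds excluded by Theorems~\ref{t:main} and~\ref{t:class}, no loss satisfying (A3) avoids them.

These results concern all data sets, and do not conflict with guarantees for data in a small ball. They address estimation of the link at a given index, and do not cover losses tuned from the data. We do not know whether Theorem~\ref{t:main} extends to losses that are merely smooth, or which simply connected manifolds of dimension at least four carry a benign loss.

\section*{Appendix}
Every loss satisfies (A1). The other two assumptions are used only where stated.
\begin{enumerate}[label=(A\arabic*)]
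\item $\rho$ is continuous, and $\rho(a,a)<\rho(a,b)$ whenever $b\ne a$.
\item Each $\rho(y,\cdot)$ has a second-order Taylor expansion at almost every point. For each $a$ there is $c_a>0$ with $\rho(a,b)-\rho(a,a)\ge c_a\dist(a,b)^2$ for $b$ near $a$.
\item $M$ is a real-analytic manifold, $\rho$ is real-analytic on $M\times M$, and the Hessian of $\rho(a,\cdot)$ at $a$ is positive definite for every $a$.
\end{enumerate}
Besides textbook algebraic topology and convexity, we use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item For a finite concave function on $\R^N$, the set where the superdifferential has dimension at least $j$ has Hausdorff dimension at most $N-j$ (Alberti et al., 1992). The function has a second-order expansion almost everywhere (Alexandrov's theorem).
\item A real-analytic set can be triangulated (\L ojasiewicz, 1964), and its regular points are dense. A compact analytic set of dimension $j$ has $H_j(\cdot\,;\Z_2)\ne0$, and a one-dimensional germ consists of an even number of half-branches (Borel and Haefliger, 1961; Sullivan, 1971). Near the base point, an analytic function has constant sign, possibly zero, on each half-branch.
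\item A symmetric matrix that depends analytically on a parameter in an interval has analytic eigenvalues and analytic orthonormal eigenvectors (Rellich's theorem; Kato, 1976, Section II.6).
\item By geometrization, a closed $3$-manifold with finite fundamental group is a spherical space form, and an orientable one with nontrivial free abelian fundamental group is $\sph^1\times\sph^2$ or $\mathbb T^3$ (see Aschenbrenner et al., 2015). The closed manifolds covered by $\sph^2\times\R$ are $\sph^1\times\sph^2$, $\sph^1\tilde\times\sph^2$, $\sph^1\times\RP^2$ and $\RP^3\#\RP^3$ (Tollefson, 1974). In the list of three-dimensional space form groups (Milnor, 1957), those whose abelianization has exponent at most two are $1$, $\Z_2$, the generalized quaternion groups $Q_{8k}$, and the binary octahedral and icosahedral groups.
\end{enumerate}

\section*{Supplementary Material}
\setcounter{section}{0}
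\renewcommand{\thesection}{S\arabic{section}}

\section{Cones without Traps}
We repeatedly use upper semicontinuity: if $A(f)$ lies in an open set, then so does $A(f')$ for $f'$ uniformly close to $f$. The device of adding an atom at a minimizer appears in Hundrieser et al.\ (2024). The last assertion below is a one-sided form of Kuiper's principle that top-sets inherit tightness.

\begin{lemma}\label{l:cone}
Let $\mathcal K$ be a convex cone of continuous functions on $M$ that contains, for each $a$, a function $g_a$ with $A(g_a)=\{a\}$. The following are equivalent: (a) no member has a spurious minimizer; (b) no member has a trap; (c) $A(f)$ is connected for all $f\in\mathcal K$.

Suppose that these hold, that $f\in\mathcal K$, and that $f+\epsilon g\in\mathcal K$ for small $\epsilon>0$. Then the restriction of $g$ to $A(f)$ has no spurious minimizer, and its set of minimizers is connected.
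\end{lemma}

\begin{proof}
Clearly (a) implies (b). If $a$ is spurious for $f$, then for small $\eta>0$ it is a strict, non-global local minimizer of $f+\eta g_a$. A small ball around $a$ is then a trap, so (b) implies (a).

Suppose that $A(f)$ is a disjoint union of nonempty compact sets $A_1$ and $A_2$. Take $a\in A_1$ and a neighbourhood $O$ of $A_2$ whose closure misses $A_1$. For small $\eta>0$, the only global minimizer of $f+\eta g_a$ is $a$, while its minimum over $\overline O$ is attained in $O$. So (a) implies (c).

Suppose that $a$ is spurious for $f$. Subtract constants so that $f(a)=g_a(a)=0$, and let $f\ge0$ on an open set $O\ni a$. Put $t=\max_{M\setminus O}(-f/g_a)>0$. Then $f+tg_a$ is nonnegative, is positive on $O\setminus\{a\}$, and vanishes at $a$ and somewhere outside $O$. So (c) implies (a).

Now suppose that $a$ is spurious for $g$ on $A=A(f)$. After adding $\eta g_a$ to $g$, we may assume that $g>g(a)$ on $A\cap\overline O\setminus\{a\}$ for a small ball $O$ around $a$. For every compact $K\subset M$,
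\[
\epsilon^{-1}\Bigl\{\min_K(f+\epsilon g)-\min_Mf\Bigr\}\longrightarrow\min_{K\cap A}g\qquad(\epsilon\downarrow0),
\]
where $\min\emptyset=\infty$. Taking $K=M,\overline O,\partial O$ shows that $f+\epsilon g$ has a trap, a contradiction. This conclusion also applies to each $g+\eta g_a$. The proof that (a) implies (c), carried out on $A$, therefore gives connectedness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:equiv}]
Apply Lemma~\ref{l:cone} to the cone of all $R_P$ with $P$ a positive measure, taking $g_a=\rho(a,\cdot)$. The map $P\mapsto R_P$ is continuous from the weak to the uniform topology. Hence, if some $R_P$ has a trap, so does one with $P$ finitely supported.
\end{proof}

\section{Proof of Theorem~\ref{t:main}}\label{s:main}
\subsection{Reduction to height functions}
For $M\subset\R^N$, we identify $w\in\R^N$ with the function $\ip w\cdot$ on $M$.

\begin{proposition}\label{p:geo}
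Let $M\subset\R^N$ be a closed analytic submanifold of dimension $m$ that lies in no affine hyperplane, and let $C\subset\R^N$ be an open convex cone. Suppose that no $w\in C$ has a trap, and that each $a\in M$ is the unique minimizer, with positive definite Hessian, of some $w\in C$. Then the conclusions of Theorem~\ref{t:main} hold.
\end{proposition}

We first deduce Theorem~\ref{t:main}. Fix $a_0$ and a chart around it. Differentiating the identity $\nabla_a\rho(y,a)|_{a=y}=0$ and using (A3) shows that $y\mapsto\nabla_a\rho(y,a_0)$ is a local diffeomorphism at $a_0$. So there are $m+1$ points $y$ near $a_0$ such that, at every $a$ near $a_0$, the functions $\rho(y,\cdot)$ have positive definite Hessians and their gradients contain $0$ in the interior of their convex hull. By compactness, finitely many points $y_1,\dots,y_J$ serve for all $a$.

Let $\Phi=(\Phi_1,\dots,\Phi_N)$ be a basis, modulo constants, of the span of the $\rho(y_j,\cdot)$. The combinations with all $J$ weights positive correspond to an open convex cone $C\subset\R^N$ without traps. Given $a$, put a small weight on all but the $m+1$ points chosen for $a$, and adjust the weights of those points so that the gradient vanishes at $a$. Then $a$ is a nondegenerate local minimizer. By Lemma~\ref{l:equiv} it is the unique global minimizer. So $\Phi$ is injective, and it is an immersion because the gradients span. Proposition~\ref{p:geo} applies to $\Phi(M)$.

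The rest of Section~\ref{s:main} proves the proposition. Since $C$ is open, the last part of Lemma~\ref{l:cone} applies to every $f\in C$ and $g\in\R^N$.

A point $a$ is critical for $w$ exactly when $w$ is normal to $M$ at $a$. Its Hessian $H(a,w)$ is then given by $\ip{H(a,w)v}{v'}=\ip w{\II(v,v')}$, where $\II$ is the second fundamental form. We call $\dim\ker H(a,w)$ the \emph{nullity}. Choose an analytic normal field $\xi$ with $\xi(a)\in C$ and $H(a,\xi(a))$ positive definite. These conditions are open and convex, so such a field is obtained from a partition of unity, polynomial approximation and projection to the normal spaces. Lemma~\ref{l:cone} gives $A(\xi(a))=\{a\}$. Applying the same lemma to $w+t\xi(a)$ and letting $t\downarrow0$ gives
\begin{equation}\label{e:psd}
w\in C\text{ normal at }a,\quad H(a,w)\succeq0\quad\Longrightarrow\quad a\in A(w).
\end{equation}

\subsection{Ovals}
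An \emph{oval} is a curve in $M$ that bounds a two-dimensional compact convex set. It is \emph{essential} if it is not contractible in $M$. Essential ovals have diameters bounded below. Every point of $M$ is an extreme point of $\conv M$, and this has two consequences.
\begin{enumerate}[label=(O\arabic*)]
\item An infinite compact analytic subset of $M$ that lies in a plane $\Pi$ is an oval and equals $M\cap\Pi$. Indeed, $M\cap\Pi$ has no three collinear points, and lies on the closed curve that bounds its convex hull. By (F2), the subset is that whole curve.
\item A sequence of ovals with diameters bounded below has a subsequence that converges uniformly, in suitable parametrizations, to an oval. Indeed, a subsequence of the convex hulls converges. The limit is not a segment, because that segment would lie in $M$. So it is two-dimensional, and we can parametrize radially from an interior point. The ovals of the subsequence are eventually homotopic in $M$ to the limit.
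\end{enumerate}

\begin{lemma}\label{l:faces}
Let $w\in C$. If $A(w)$ is a regular analytic arc near one of its points, then it is an oval. If $A(w)$ has affine dimension at most three, then it is a point, an oval or a topological $2$-sphere.
\end{lemma}

\begin{proof}
Let $c$ parametrize the arc, with $c(0)=a$, and let $g$ be orthogonal to $c'(0)$ and $c''(0)$. For every real $t$, the restriction of $\xi(a)+tg$ to $A(w)$ has a local minimum at $a$. By Lemma~\ref{l:cone} this minimum is global, so $g$ is constant on $A(w)$. Thus $A(w)$ lies in a plane, and (O1) applies.

In the second case, $A(w)$ is a connected analytic set on the relative boundary of its convex hull, unless it is a point. So its dimension is at most two. Dimension zero gives a point, and dimension one gives an oval by the first part. In dimension two, $A(w)$ lies in a topological $2$-sphere and equals it by (F2).
\end{proof}

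The next lemma is analogous to Ozawa's (1986) theorem for taut submanifolds. Let $\mathcal B_1$ be the set of pairs $(a,w)$ such that $w\in C$ is normal at $a$ and $H(a,w)\succeq0$ has nullity one.

\begin{lemma}\label{l:one}
For $(a,w)\in\mathcal B_1$, the set $A(w)$ is an oval through $a$ and is a regular analytic arc near $a$. It depends continuously on $(a,w)\in\mathcal B_1$.
\end{lemma}

\begin{proof}
By \eqref{e:psd}, $a\in A(w)$. Let the unit vector $v$ span the kernel. Use coordinates $(x,z)$ near $a$ given by projection to $T_aM$, with $x=\ip v{\cdot-a}$. There is a box around $a$ in which every $w'$ near $w$ is strictly convex in $z$ and has, for each $x$, exactly one critical point in $z$. These points form an analytic arc $L(w')$, which contains all points of $A(w')$ in the box.

Suppose that $A(w)=\{a\}$. For $w'$ near $w$ we then have $A(w')\subset L(w')$. By Lemma~\ref{l:faces}, $A(w')$ is a single point $a(w')$, which is continuous in $w'$. Consider
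\[
w'=w-\epsilon\xi(a)+sv,\qquad|s|\le s_0,
\]
with $s_0$ small. For $\epsilon=0$ and $s=\pm s_0$, the point $a$ minimizes $w$ but is not critical for $w'$, so $s\,x(a(w'))<0$. This persists for small $\epsilon>0$. Hence $x(a(w'))=0$ for some $s$. On the slice $x=0$, the critical point of $w'$ is $a$, so $a(w')=a$. Then $w'$ is normal at $a$, which forces $s=0$. But $H(a,w-\epsilon\xi(a))$ is negative in the direction $v$, a contradiction.

Since $A(w)$ is connected, $a$ is therefore not isolated in it. By analyticity, $w$ is constant on $L(w)$, and Lemma~\ref{l:faces} shows that $A(w)$ is an oval. For nearby $(a',w')\in\mathcal B_1$, the point $a'$ is likewise not isolated in $A(w')$, so $L(w')\subset A(w')$. The diameters are thus locally bounded below. Continuity follows from (O2) and upper semicontinuity.
\end{proof}

\subsection{Minimizing ovals generate the fundamental group}
Let $\Omega_0$ be the set of $w\in C$ for which $A(w)$ has a neighbourhood whose loops are all contractible in $M$. This set is open. It contains every $w\in C$ for which $A(w)$ is a point, a contractible oval or a $2$-sphere, because a small neighbourhood retracts onto such a set by a map close to the identity.

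Let $w_0\in C$ be such that $A_0=A(w_0)$ is an essential oval. Translate $M$ so that the origin is inside $A_0$; this changes each height function by a constant. Let $\Pi$ be the plane of $A_0$, and write $w=(\omega,u)\in\Pi\times\Pi^\perp$. Then $w_0=(0,u_0)$.

\begin{lemma}\label{l:box}
There are open balls $B_1\ni0$ and $B_2\ni u_0$ with $B_1\times B_2\subset C$, and a continuous map $\omega^*:B_2\to B_1$, with the following properties.
\begin{itemize}
\item[(a)] If $\omega\ne\omega^*(u)$ and $a\in A(\omega,u)$, then $\ip{\omega-\omega^*(u)}a<0$.
\item[(b)] For almost every $u$, the set $A(\omega^*(u),u)$ is an oval homotopic to $A_0$, and the nullity is one at each of its points.
\item[(c)] The set $(B_1\times B_2)\setminus\Omega_0$ is the graph of $\omega^*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the orthogonal projection onto $\Pi$. On a small neighbourhood $O$ of $A_0$ in $M$, we have $\Lambda\ne0$, and $\Lambda$ followed by radial projection onto $A_0$ is close to the identity. So a loop in $O$ is homotopic in $M$ to the power of $A_0$ given by the winding number of its image under $\Lambda$. Choose the balls so that $A(w)\subset O$ on their product.

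(a) Let $F(w)=\min_Mw$, a concave function. Since $A_0$ surrounds the origin, $F(\omega,u_0)\le F(w_0)-c\|\omega\|$ for some $c>0$. After shrinking $B_2$, each $F(\cdot,u)$ has a maximizer $\omega^*\in B_1$. Put $A=A(\omega^*,u)$. The superdifferential of $F(\cdot,u)$ at $\omega^*$ is $\conv\Lambda A$, so this set contains $0$.

Suppose that $0$ is not an interior point. Then some nonzero $g\in\Pi$ has minimum $0$ on $A$. By Lemma~\ref{l:cone}, its minimizers on $A$ form a connected set. Their image under $\Lambda$ is therefore a segment or a point. It equals the face of $\conv\Lambda A$ exposed by $g$, and so contains $0$. This contradicts $\Lambda\ne0$ on $O$.

Thus $0$ is interior, and $F(\omega,u)<F(\omega^*,u)$ for every $\omega\ne\omega^*$. The maximizer $\omega^*(u)$ is unique, and hence continuous in $u$. For $a\in A(\omega,u)$, we have $\ip{\omega-\omega^*}a\le F(\omega,u)-F(\omega^*,u)<0$.

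(b) Let $K=\Pi^\perp\cap\conv M$ and $G(u)=\min_{x\in K}\ip ux$. Write $w=(\omega^*(u),u)$. Since $\conv A$ meets $K$, we have $G(u)=F(w)$. The function $G$ is concave and Lipschitz. By (F1), for almost every $u$ there are $x^*\in\Pi^\perp$ and $L>0$ with
\[
G(u+u')\ge G(u)+\ip{u'}{x^*}-L\|u'\|^2\qquad\text{for all }u'\in\Pi^\perp.
\]
For $x\in K$, use $\ip{u+u'}x\ge G(u+u')$ with $u'=(x^*-x)/(2L)$. This gives
\begin{equation}\label{e:growth}
\ip wx-F(w)\ge\|x-x^*\|^2/(4L).
\end{equation}
Choose a triangle $T\subset\conv A$ such that $0$ is interior to $\Lambda T$, and let $\Pi'$ be its plane. By \eqref{e:growth}, the point of $T\cap K$ is $x^*$. For a small fixed $\theta>0$ and every $b\in M$, there is $b'\in T$ with $\theta b+(1-\theta)b'\in K$. Applying \eqref{e:growth} to this point gives
\[
\ip wb-F(w)\ge\frac{\theta}{4L}\,\inf_{x\in\Pi'}\|b-x\|^2\qquad(b\in M).
\]
So $A\subset\Pi'$. By (O1), $A$ is an oval, and $\Lambda A$ winds once around $0$. The last display also shows that, for $a\in A$, the kernel of $H(a,w)$ is parallel to $\Pi'$. This kernel is orthogonal to $\xi(a)$, which is not constant on $\Pi'$. So the nullity is at most one. It is not zero, because $a$ is not an isolated minimizer.

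(c) Off the graph, (a) places $A(w)$ in the part of $O$ that lies over an open half-plane avoiding $0$. Hence $w\in\Omega_0$. By (b), a dense subset of the graph misses the open set $\Omega_0$, so the whole graph does.
\end{proof}

Let $\Gamma=\pi_1(M)$. Let $\cG\subset\Gamma$ consist of the elements that are freely homotopic to an essential oval of the form $A(w)$, $w\in C$, with either orientation. By definition, $\cG$ is invariant under conjugation and inversion.

\begin{lemma}\label{l:gen}
The set $\cG$ generates $\Gamma$, and every nonzero torsion element of $H_1(M;\Z)$ has order two.
\end{lemma}

\begin{proof}
Let $\Omega$ be the union of $\Omega_0$ and all the boxes $B_1\times B_2$ of Lemma~\ref{l:box}. Then $S=\Omega\setminus\Omega_0$ is a locally flat topological submanifold of codimension two, closed in $\Omega$.

By Lemma~\ref{l:faces}, $A(w)$ has affine dimension at least four for $w\in C\setminus\Omega$. The superdifferential of $F$ at $w$ is $\conv A(w)$, so by (F1) the set $C\setminus\Omega$ has Hausdorff dimension at most $N-4$. Almost every small translate of a smooth disc of dimension at most three in $C$ therefore avoids it. As $C$ is convex, $\Omega$ is connected and $\pi_1(\Omega)=\pi_2(\Omega)=0$. The set $\Omega_0$ is connected as well.

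For $w\in\Omega_0$, the connected set $A(w)$ has a neighbourhood that is evenly covered by the universal cover $\tilde M$. By upper semicontinuity, the lifts of the sets $A(w)$ form a principal $\Gamma$-covering of $\Omega_0$. Its pullback under $\xi:M\to\Omega_0$ is $\tilde M$. Its monodromy $\phi:\pi_1(\Omega_0)\to\Gamma$ therefore satisfies $\phi\circ\xi_*=\mathrm{id}$.

Since $\Omega$ is simply connected, $\pi_1(\Omega_0)$ is normally generated by the meridians of $S$ in the boxes. In the box around $w_0$, consider the loop $a\mapsto w_0+\eta\xi(a)$, $a\in A_0$, with $\eta>0$ small. Its minimizing sets are the points $a$, so it avoids $S$, and $\phi$ maps it to the class of $A_0$. By Lemma~\ref{l:box}(a), $\omega-\omega^*(u)$ winds once around $0$ along this loop, so the loop is a meridian. As $\phi$ is onto, $\cG$ generates $\Gamma$.

Finally, $H_1(\Omega)=H_2(\Omega)=0$. Alexander--Lefschetz duality gives
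\[
H_1(\Omega_0;\Z)\cong H_2(\Omega,\Omega_0;\Z)\cong H_c^{N-2}(S;\Z).
\]
The last group has a summand $\Z$ for each orientable component of $S$, and a summand $\Z_2$ for each other component. The map $\xi_*$ embeds $H_1(M;\Z)$ in it.
\end{proof}

\subsection{Continuation of ovals}
\begin{lemma}\label{l:cont}
Let $\Pi(t)$ be an analytic family of affine planes over an open interval $I$, and put $E_t=M\cap\Pi(t)$. If $E_t$ is an essential oval on a nonempty open subinterval, then it is an essential oval for every $t\in I$, and it depends continuously on $t$.
\end{lemma}

\begin{proof}
By (O1) and (O2), the set of $t$ for which $E_t$ is an essential oval is closed in $I$, and $E_t$ is continuous on it. Suppose that a maximal nondegenerate interval in this set has an endpoint $t_0\in I$, say on the right.

Near $t_0$, identify $\Pi(t)$ analytically with $\R^2$, so that the origin is inside $E_{t_0}$. Fix an open ray $\ell$ from the origin, and let $b$ be its intersection with $E_{t_0}$. The analytic set $\{(t,x):x\in E_t\cap\ell\}$ has exactly one point over each $t\le t_0$ near $t_0$. Its germ at $(t_0,b)$ is therefore one-dimensional, with exactly one half-branch in $t<t_0$ and none in $t=t_0$. By the parity statement in (F2), it has a half-branch in $t>t_0$. So for $t_0<t<t_0+\epsilon(\ell)$, the set $E_t\cap\ell$ contains a point that tends to $b$ as $t\downarrow t_0$.

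There are uncountably many rays, so a single $\epsilon>0$ serves for infinitely many of them. By (O1), $E_t$ is an oval for $t_0<t<t_0+\epsilon$. Considering two rays shows that its diameter stays bounded below as $t\downarrow t_0$. By (O2) it converges to $E_{t_0}$, and so it is essential for $t$ near $t_0$. This contradicts maximality.
\end{proof}

We next attach a plane to every normal pair $(a,w)$ of nullity one, whether or not $w\in C$. Let the unit vector $v$ span the kernel of $H=H(a,w)$. Using covariant derivatives of the function $w$ on $M$, define
\begin{equation}\label{e:plane}
\begin{gathered}
\tau=(\nabla_v\Hess w)v,\qquad e=\II(v,v)-(H+vv^T)^{-1}\tau,\\
\Pi(a,w)=a+\operatorname{span}\{v,e\}.
\end{gathered}
\end{equation}
These objects do not depend on the sign of $v$. The normal component $\II(v,v)$ of $e$ is nonzero, because $H(a,\xi(a))$ is positive definite. So $\Pi(a,w)$ is a plane. Also $\ip wv=0$ and $\ip we=\ip{Hv}v=0$, so $w$ is constant on it.

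Suppose that $(a,w)\in\mathcal B_1$, and let $c$ parametrize $A(w)$ by arc length near $a=c(0)$. The gradient of $w$ vanishes along $c$. Differentiating this identity twice gives $c'(0)=\pm v$ and $H\nabla_{c'}c'+\tau=0$. Since $\nabla_{c'}c'\perp v$, we obtain $c''(0)=e$. Hence
\begin{equation}\label{e:dupin}
A(w)=M\cap\Pi(a,w)\quad\text{and}\quad\ip\tau v=0\qquad\text{for }(a,w)\in\mathcal B_1.
\end{equation}

The \emph{roots} of a normal pair $(a,w)$ are the numbers $\lambda$ for which $H(a,w-\lambda\xi(a))$ is singular. They are the $m$ eigenvalues of the symmetric operator $Q^{-1/2}H(a,w)Q^{-1/2}$, where $Q=H(a,\xi(a))$. Let $\mathcal U$ be the set of normal pairs with the largest possible number of distinct roots. This set is open, and the multiplicities of the roots are locally constant on it.

\begin{lemma}\label{l:count}
Let $(a_1,w_1)\in\mathcal U$, and take $a_1$ as the base point of $\Gamma$. For every $\gamma\in\cG$ there is a simple root $\lambda$ such that $M\cap\Pi(a_1,w_1-\lambda\xi(a_1))$ is an oval representing $\gamma^{\pm1}$. Moreover, $\ip\tau v=0$ at $(a_1,w_1-\lambda\xi(a_1))$.
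\end{lemma}

\begin{proof}
By Lemma~\ref{l:box}(b), there are $(a_0,w_0)\in\mathcal B_1$ and a path from $a_0$ to $a_1$ that transports the class of $A(w_0)$ to $\gamma^{\pm1}$. Lift this path to the normal bundle, with endpoints $(a_0,w_0)$ and $(a_1,w_1)$. By polynomial approximation and an analytic tubular retraction, we may replace the lift by a homotopic path $(a(t),w(t))$ that has the same endpoints and is analytic on a neighbourhood of $[0,1]$.

Apply (F3) in a parallel frame along $a(t)$. There is an analytic root $\lambda(t)$ with $\lambda(0)=0$. With $\tilde w(t)=w(t)-\lambda(t)\xi(a(t))$, there is also an analytic unit vector $v(t)$ in the kernel of $H(t)=H(a(t),\tilde w(t))$. The analytic function $\det\{H(t)+v(t)v(t)^T\}$ is nonzero at $t=0$. So the root is simple except at isolated values of $t$. It is simple at $t=1$, because multiplicities are locally constant on $\mathcal U$.

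The vector $e(t)$ in \eqref{e:plane} is meromorphic in $t$. Near an exceptional value $t_0$, its component orthogonal to $v(t)$ becomes analytic and nonzero after multiplication by a power of $t-t_0$. Thus $\Pi(a(t),\tilde w(t))$ extends to an analytic family of planes $\Pi(t)\ni a(t)$.

For $t$ near $0$, we have $(a(t),\tilde w(t))\in\mathcal B_1$. By Lemma~\ref{l:one} and \eqref{e:dupin}, $M\cap\Pi(t)$ is then an essential oval. By Lemma~\ref{l:cont}, the sets $M\cap\Pi(t)$, $0\le t\le1$, form a continuous family of ovals through $a(t)$. The last of them therefore represents $\gamma^{\pm1}$. Finally, $\ip{\tau(t)}{v(t)}$ is analytic and vanishes near $0$, so it vanishes at $1$.
\end{proof}

Distinct pairs $\{\gamma,\gamma^{-1}\}\subset\cG$ require distinct roots, so there are at most $m$ pairs. By Lemma~\ref{l:gen} they generate $\Gamma$. Conjugation acts on $\cG$ by permutations that commute with inversion, and there are at most $2^mm!$ of these. The kernel of this action is the centre. This proves (i). Part (ii) follows from (i) and Lemma~\ref{l:gen}. \qed

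\section{Proofs of Theorem~\ref{t:class} and Corollary~\ref{c:ex}}
\subsection{Existence}
Suppose that $\cJ$ embeds $M$ analytically in a Euclidean sphere, and that every linear function has a connected set of maximizers on $\cJ(M)$. Then $\|\cJ(y)-\cJ(a)\|^2$ satisfies (A3), and it is benign by Lemma~\ref{l:equiv}. The following embeddings have this property.
\begin{itemize}
\item The inclusion of $\sph^j$.
\item The map $\pm a\mapsto aa^T$ on $\RP^j$. The maximizers form the projective space of a top eigenspace.
\item The map $\pm(x,y)\mapsto xy^T$ on $(\sph^1\times\sph^2)/\pm=\sph^1\tilde\times\sph^2$. The maximizers are the top singular pairs of a $2\times3$ matrix. They form a point, a circle or the whole space.
\item The realization of $\sph^3/Q_8=SO(3)/D_2$ as the symmetric $3\times3$ matrices $X$ with eigenvalues $-1,0,1$. For symmetric $Z$, the maximizers of $\operatorname{tr}(ZX)$ share an ordered eigenbasis with $Z$. They form a point, a circle or the whole space.
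\end{itemize}
The property passes to products, which gives the remaining cases.

\subsection{An additional restriction in dimension three}
By Schur's theorem, a group whose centre has finite index has a finite commutator subgroup. Such a group is therefore abelian if it is torsion-free. It follows that the only surfaces satisfying Theorem~\ref{t:main}(i) are $\sph^2$, $\RP^2$ and $\mathbb T^2$. All three have abelian fundamental groups.

\begin{lemma}\label{l:three}
In the setting of Proposition~\ref{p:geo} with $m=3$, the set $\cG$ cannot consist of three pairs $\gamma_1^{\pm1},\gamma_2^{\pm1},\gamma_3^{\pm1}$ such that no two of the $\gamma_i$ commute.
\end{lemma}

\begin{proof}
Suppose that it does. By Lemma~\ref{l:count}, every point of $\mathcal U$ has three simple roots. Their ovals represent the three pairs, and $\ip\tau v=0$ for each root. The complement of $\mathcal U$ in the $N$-dimensional normal bundle is the zero set of an analytic discriminant, so it has dimension at most $N-1$.

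\emph{Step 1: no $w\in\R^N$ has a trap.} Let $\Sigma$ be the set of normal pairs with singular Hessian. The complement of $\mathcal U$ is a union of lines in the direction $\xi$, each of which meets $\Sigma$ in finitely many points. So the analytic set $\Sigma\setminus\mathcal U$ has dimension at most $N-2$.

The set $\Sigma\cap\mathcal U$ is a hypersurface, defined locally by the vanishing of a simple root. At each of its points, the kernel of the differential of the map $(a,w)\mapsto w$ on the normal bundle is spanned by $(v,0)$. The derivative of the root in this direction is $\ip\tau v/\ip{Qv}v=0$. So $(v,0)$ is tangent to $\Sigma$, and the map has constant rank $N-2$ on $\Sigma\cap\mathcal U$.

The vectors $w$ that are not Morse functions thus form a closed set of Hausdorff dimension at most $N-2$. Its complement is dense and connected. The number of local minima is constant on this complement, and it equals one in $C$. Since traps survive perturbation, no $w$ has a trap. We may therefore take $C=\R^N$. This does not change $\cG$, which already has the maximal number of pairs.

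\emph{Step 2: if $w\ne0$, the nullity is at most one on $A(w)$.} If the nullity were three at some point, \eqref{e:psd} would apply there to both $w$ and $-w$, forcing $w=0$. Suppose that it is two at $a\in A(w)$, and approximate $(a,w)$ by points of $\mathcal U$. The two smallest roots tend to zero. By (O2), their ovals converge along a subsequence to two ovals through $a$ whose classes do not commute. Each height function is constant on its plane \eqref{e:plane}, so both limits lie in $A(w)$. In particular, $A(w)$ is not an oval.

Near any of its points, $A(w)$ lies in an analytic surface, obtained by setting to zero the derivative of $w$ in a direction in which the Hessian is positive. Within this surface, $A(w)$ is the zero set of an analytic function. It has no isolated points, and by Lemma~\ref{l:faces} it is nowhere a regular arc. So it fills the surface locally. Hence $A(w)$ is a closed analytic surface. By Lemma~\ref{l:cone}, Proposition~\ref{p:geo} applies to $A(w)$ in its affine hull, with the cone of all linear functions. Its fundamental group is therefore abelian, a contradiction.

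\emph{Step 3.} Consider the pairs $(a,w)$ such that $w$ is a unit normal and $H(a,w)$ is positive semidefinite and singular. Each nonzero normal vector modulo $\R\xi(a)$ has exactly one representative with smallest root zero. So these pairs form a sphere bundle over $M$. By Step 2, the bundle lies in $\mathcal B_1$. By Lemma~\ref{l:one} and path lifting, every pair in $\cG$ is represented by an oval from the fibre over the base point, and the pair is constant on each component of that fibre. A sphere has at most two components, which is a contradiction.
\end{proof}

\subsection{Completion of the classification}
The case $m=1$ is trivial, and the case $m=2$ was settled above. Let $m=3$.

If $\Gamma$ is infinite, Theorem~\ref{t:main} gives a finite orientable cover with nontrivial free abelian fundamental group. By (F4), this cover is $\mathbb T^3$ or $\sph^1\times\sph^2$. In the first case $\Gamma$ is torsion-free, hence equal to $\Z^3$, and $M=\mathbb T^3$. In the second case $M$ is one of the four manifolds in (F4). Of these, $\RP^3\#\RP^3$ is excluded, because its group is infinite and has trivial centre.

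If $\Gamma$ is finite, Theorem~\ref{t:main}(ii) reduces it to the groups listed in (F4). The groups $1$, $\Z_2$ and $Q_8$ give $\sph^3$, $\RP^3$ and $\sph^3/Q_8$. To exclude the others, recall that $\cG$ is a conjugation-invariant generating set with at most three pairs.
\begin{itemize}
\item The binary icosahedral group maps onto $A_5$. Every nontrivial conjugacy class of $A_5$ has at least twelve elements, which is too many.
\item The binary octahedral group maps onto $S_4$, and the image of $\cG$ contains a class of odd permutations. The transpositions would need six pairs. So the image consists of the three pairs of $4$-cycles, no two of which commute. This contradicts Lemma~\ref{l:three}.
\item Let $\Gamma=Q_{8k}=\langle x,y\mid x^{2k}=y^2,\ yxy^{-1}=x^{-1}\rangle$ with $k\ge2$. The elements outside $\langle x\rangle$ form two classes, each with $k$ pairs. Since the abelianization is $\Z_2^2$, the set $\cG$ contains one of these classes, together with either the other class or an odd power of $x$. This forces $k=2$, with pairs represented by $yx^i$, $yx^{i+2}$ and $x^j$ for some odd $j$. No two of these commute, which again contradicts Lemma~\ref{l:three}.
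\end{itemize}
This proves Theorem~\ref{t:class}.

For Corollary~\ref{c:ex}(i), the fundamental group of $SO(3)/K$ is the preimage of $K$ in $\sph^3$. It is $\Z_2$ only for trivial $K$, and $Q_8$ only for $K=D_2$. In (ii) the fundamental group is torsion-free. Theorem~\ref{t:main} would make it free abelian, and the manifold would be homotopy equivalent to a torus. \qed

\section{Proofs for Sections~\ref{sec:ext} and~\ref{sec:rob}}
\begin{proof}[Proof of Theorem~\ref{t:rank}]
Fix $y_0$ and put $h=\rho(y_0,\cdot)$. Let $V$ be the span of the functions $\rho(y,\cdot)-h$, modulo constants. Suppose that $V$ contains more than $m(m+3)/2$ independent elements. By (A2), there is a point $a$ at which they all have second-order expansions. A gradient and a Hessian together have $m(m+3)/2$ entries, so some nontrivial combination $g$ satisfies $g(b)-g(a)=o(\dist(a,b)^2)$.

For every real $t$, the function $\rho(a,\cdot)+tg$ is, up to a constant, a criterion with signed weights. By (A2) it has a local minimum at $a$, which must be global. Letting $t\to\pm\infty$ shows that $g$ is constant, a contradiction.

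So $D=\dim V\le m(m+3)/2$. Expanding $\rho(y,\cdot)-h$ in a basis $\Phi$ and the constant function gives the stated form, with continuous coefficients. The vector $\cJ(y)$ determines the minimizer $y$ of $\rho(y,\cdot)$, so $\cJ$ is injective. If $\Phi(a)=\Phi(b)$, then $\rho(y,a)-\rho(y,b)$ does not depend on $y$. Taking $y=a$ and $y=b$ shows that $a=b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:sphere}]
The chordal loss was shown to be benign above. Conversely, let $\ell\ge2$, and let $h(y)=\operatorname{Re}(y_1+iy_2)^\ell$, a spherical harmonic of degree $\ell$. Let $P$ have density $1+h/2$ with respect to the uniform law. By the Funk--Hecke formula, $R_P$ equals a constant plus $b_\ell h/2$, where $b_\ell$ is a nonzero multiple of the $\ell$th Gegenbauer coefficient of $\varphi$. Both $A(h)$ and $A(-h)$ consist of $\ell$ points, so Lemma~\ref{l:equiv} gives $b_\ell=0$. By completeness of the Gegenbauer polynomials, $\varphi$ is affine. Assumption (A1) fixes the sign of $c_1$.
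\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rob}]
We first find a nontrivial minimizing set on which the loss has finite rank. The genericity argument follows an idea of Bernard and Contreras (2008).

Let $y_1,y_2,\dots$ be dense in $M$, and let $\Delta$ be the simplex of probability measures on $y_1,\dots,y_J$. For large $J$, a fine partition of unity gives a continuous map $a\mapsto P_a\in\Delta$ with $R_{P_a}$ uniformly close to $\rho(a,\cdot)$. Let $\nu=\eta\sum_j2^{-j}U_j\delta_{y_j}$, where the $U_j$ are independent and uniform on $(0,1)$. By (A1) and compactness, we can fix $J$ large and $\eta$ small so that, for every $a$, the set $A(R_{P_a+\nu})$ lies within half the injectivity radius of $a$.

Suppose that $A(R_{P+\nu})$ were a single point for every $P\in\Delta$. This point would depend continuously on $P$, and the identity of $M$ would be homotopic to a map that factors through $\Delta$. A closed manifold is not contractible. So for some $P\in\Delta$, the set $A=A(R_{P+\nu})$ has more than one point. It is connected by Lemma~\ref{l:equiv}, and hence uncountable.

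For $N\ge J$, condition on $U_j$, $j>N$, and consider the concave function
\[
x\in\R^N\ \mapsto\ \min_{a\in M}\Bigl\{\sum_{j\le N}x_j\rho(y_j,a)+\eta\sum_{j>N}2^{-j}U_j\rho(y_j,a)\Bigr\}.
\]
Its superdifferential contains $(\rho(y_j,a))_{j\le N}$ for every minimizer $a$. By (F1), the set $Z$ on which the superdifferential has dimension at least $J$ has Hausdorff dimension at most $N-J$. As $\Delta$ has dimension $J-1$, the set $Z-\Delta\subset\R^N$ is Lebesgue null. So almost surely, for all $N$ and all $P\in\Delta$, the first $N$ weights of $P+\nu$ avoid $Z$. Fix such a $\nu$. Since the $y_j$ are dense, the space
\[
E=\operatorname{span}\{\rho(\cdot,b)-\rho(\cdot,a):a,b\in A\}
\]
has dimension less than $J$. Every $e\in E$ integrates to zero against $P+\nu$, which has full support. By compactness of the unit sphere of $E$, there is $c>0$ with $\max(-e)\ge c\|e\|_\infty$ for all $e\in E$.

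Call $a$ \emph{resistant} if there is $\epsilon\in(0,1)$ such that $a$ minimizes $(1-\epsilon)\rho(a,\cdot)+\epsilon\rho(y,\cdot)$ for every $y$. Let $a\in A$ be resistant, let $b\in A$, and put $e=\rho(\cdot,b)-\rho(\cdot,a)$. Then
\[
(1-\epsilon)e(a)\ge\epsilon\max(-e)\ge\epsilon c\|e\|_\infty,
\]
and $e\ne0$ if $b\ne a$. Fix $a_0\in A$. For every linear functional $l$ on $E$ that is close to evaluation at $a$, the point $a$ is therefore the unique minimizer of $b\mapsto l(\rho(\cdot,b)-\rho(\cdot,a_0))$ on $A$. Distinct resistant points thus give disjoint nonempty open subsets of the finite-dimensional space $E^*$. So only countably many points of $A$ are resistant.

Let $a$ be any other point of $A$, and let $\epsilon\in(0,1)$. There is $y$ with $a\notin A(R_{(1-\epsilon)\delta_a+\epsilon\delta_y})$. Upper semicontinuity gives the stated limit. Finally, if $\rho$ is a metric, the triangle inequality shows that every point is resistant, with $\epsilon=1/2$. Such a loss is therefore not benign.
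\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Afsari, B. (2011). Riemannian $L^p$ center of mass: existence, uniqueness, and convexity. \emph{Proc. Amer. Math. Soc.} \textbf{139}, 655--673.
\item Alberti, G., Ambrosio, L. and Cannarsa, P. (1992). On the singularities of convex functions. \emph{Manuscripta Math.} \textbf{76}, 421--435.
\item Arnold, R., Jupp, P. E. and Schaeben, H. (2018). Statistics of ambiguous rotations. \emph{J. Multivariate Anal.} \textbf{165}, 73--85.
\item Aschenbrenner, M., Friedl, S. and Wilton, H. (2015). \emph{3-Manifold Groups}. European Mathematical Society.
\item Banchoff, T. F. (1970). The spherical two-piece property and tight surfaces in spheres. \emph{J. Differential Geom.} \textbf{4}, 193--205.
\item Bernard, P. and Contreras, G. (2008). A generic property of families of Lagrangian systems. \emph{Ann. of Math.} \textbf{167}, 1099--1108.
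\item Bhattacharjee, S. and M\"uller, H.-G. (2023). Single index Fr\'echet regression. \emph{Ann. Statist.} \textbf{51}, 1770--1798.
\item Borel, A. and Haefliger, A. (1961). La classe d'homologie fondamentale d'un espace analytique. \emph{Bull. Soc. Math. France} \textbf{89}, 461--513.
\item Ducharme, G. R. and Milasevic, P. (1987). Spatial median and directional data. \emph{Biometrika} \textbf{74}, 212--215.
\item Ellis, S. P. (2013). Singularity of data analytic operations. arXiv:1307.7624.
\item Hong, H., Scealy, J. L., Wood, A. T. A. and Yang, Y. (2025). A robust extrinsic single-index model for spherical data. arXiv:2503.24003.
\item Huckemann, S. F. and Lytchak, A. (2026). Dense uniqueness and dense nonuniqueness of Fr\'echet means. arXiv:2610.11946.
\item Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fr\'echet means. arXiv:2402.12290.
\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.
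\item Kelly, E. (1972). Tight equivariant imbeddings of symmetric spaces. \emph{J. Differential Geom.} \textbf{7}, 535--548.
\item Ko, D. and Guttorp, P. (1988). Robustness of estimators for directional data. \emph{Ann. Statist.} \textbf{16}, 609--618.
\item Kuiper, N. H. (1970). Minimal total absolute curvature for immersions. \emph{Invent. Math.} \textbf{10}, 209--238.
\item Lee, H. (2021). Robust extrinsic regression analysis for manifold valued data. arXiv:2101.11872.
\item Lee, J. and Jung, S. (2025). General M-estimators of location on Riemannian manifolds: existence and uniqueness. arXiv:2508.16149.
\item Lin, L., St.~Thomas, B., Zhu, H. and Dunson, D. B. (2017). Extrinsic local regression on manifold-valued data. \emph{J. Amer. Statist. Assoc.} \textbf{112}, 1261--1273.
\item \L ojasiewicz, S. (1964). Triangulation of semi-analytic sets. \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{18}, 449--474.
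\item Milnor, J. (1957). Groups which act on $S^n$ without fixed points. \emph{Amer. J. Math.} \textbf{79}, 623--630.
\item Mixon, D. G., Needham, T. and Willey, N. (2026). Certifiably correct Fr\'echet means in orbit spaces. arXiv:2610.24191.
\item Ozawa, T. (1986). On critical sets of distance functions to a taut submanifold. \emph{Math. Ann.} \textbf{276}, 91--96.
\item Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} \textbf{47}, 691--719.
\item Pinkall, U. and Thorbergsson, G. (1989). Taut 3-manifolds. \emph{Topology} \textbf{28}, 389--401.
\item Sullivan, D. (1971). Combinatorial invariants of analytic spaces. \emph{Lecture Notes in Math.} \textbf{192}, 165--168. Springer.
\item Thorbergsson, G. (1988). Homogeneous spaces without taut embeddings. \emph{Duke Math. J.} \textbf{57}, 347--355.
\item Tollefson, J. L. (1974). The compact 3-manifolds covered by $S^2\times R^1$. \emph{Proc. Amer. Math. Soc.} \textbf{45}, 461--462.
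\end{list}
\end{small}

\end{document}
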